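# Eliciting Joint Distributions from Risk-Averse Agents with a Die of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-averse respondents hedge when paid to rank correlated events, and the usual remedy is a lottery that grows with the number of events. We ask how much randomization is needed by mechanisms with finitely many messages on a finite state space. Our main result is that a fair die with $\Theta(1/\epsilon)$ faces is necessary and sufficient to recover the entire joint distribution to within $\epsilon$ in total variation from every agent with increasing concave utility, however many events there are. The agent's own ranking of the states replaces the larger lottery. We also characterize the likelihood comparisons that can be elicited from these agents with no lottery, and show that a single coin flip prevents gross misrankings that no deterministic payment can. Without concavity, $O(\epsilon^{-2}\log^3(n/\epsilon))$ faces suffice for $n$ events. The schemes are long and some of their stakes are very small, so they describe what is possible in principle.

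**Keywords.** Belief elicitation, hedging, randomization, rank order elicitation, risk aversion.
**JEL Codes.** C60, D81, D82, D83.

## 1. Introduction

A lender who asks a villager to rank her neighbors by their chances of repaying a loan would like to reward her for being right. Bhattacharya and Roth (2016) study the natural reward, a *rank-based scoring rule*. It pays a prize for each event that occurs, and the prize is larger the higher the event was ranked. They show that the rule is truthful under all risk preferences if the events are mutually exclusive, nested, or independent. Otherwise a risk-averse respondent may misrank events in order to hedge. Their remedy is to intersect the events with the outcomes of an objective lottery.

This remedy brings back the numerical probabilities that rankings were meant to avoid, and the lottery needs at least one outcome for every event. Would a cleverer deterministic payment do instead? If not, must the lottery grow with the problem? We answer both questions for finite mechanisms and for agents whose beliefs are unrestricted and whose utility is known only to be increasing and concave.

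Our first result is that no cleverer deterministic payment exists. A list of comparisons of the form "which of these two disjoint events is more likely?" can be elicited without a lottery if and only if the events involved are pairwise equal or disjoint (Theorem 1). It follows that whenever some deterministic mechanism elicits the ranking of a set of events, every rank-based scoring rule already does.

Our second result is that one coin flip makes a qualitative difference (Theorem 2). Take an even number $n\ge6$ of logically independent events. Every deterministic mechanism leads some agent to rank an event of probability $2/n$ above one of probability $1-2/n$. With a fair coin, no event of probability at most $c$ need ever be ranked above one of probability at least $1-c$, where $c>0$ does not depend on $n$.

Our main result is that the lottery need not grow at all. With a fair $r$-sided die, the best worst-case error for the *whole joint distribution* is of order $1/r$ in total variation, uniformly in the number of states (Theorem 3). The idea is that a ranking can itself serve as a randomizing device. Once the states are sorted by likelihood, every $d$-th state of a long list carries about a fraction $1/d$ of its probability, whatever the agent believes. Different questions can then be settled on different, interleaved sets of states, so that they cannot be hedged against each other.

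The positive results have limits. The agent ranks all the states, later questions carry very small stakes, and the constants are far from practical. Concavity is used to stop later questions from distorting earlier answers. Section 4 gives a scheme that needs neither concavity nor lopsided stakes, at the cost of a die that grows polylogarithmically in the number of events.

Our paper relates most closely to work on the limits of deterministic payments. Schlag and van der Weele (2013) show that such payments cannot elicit probabilities or means when risk preferences are unknown; see also Lambert (2011). For two states, Liu and Saona (2026, Theorem 3.3) show that a rule that is proper at every level of constant absolute risk aversion is essentially a bet on the likelier state, or ignores the report. Schlag and Tremewan (2014) obtain bounds on beliefs from deterministic bets. Theorem 1 covers any number of comparisons and allows reports to depend on the agent's utility. On the positive side, Karni (2009) and Hossain and Okui (2013) use a continuous random draw, and Azrieli, Chambers, and Healy (2018) analyze paying for one randomly selected problem. We know of no earlier scheme that attains a given accuracy with a finite die whose size is independent of the number of states.

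Several ingredients come from elsewhere. Lemma 1 is a version of the principle that greater risk aversion makes more actions justifiable (Weinstein, 2016; Battigalli, Cerreia-Vioglio, Maccheroni, and Marinacci, 2016). Stakes of very different sizes are familiar from Abreu and Matsushima (1992). Finely interleaved events appear in Machina (2004), where smoothness of beliefs plays the role that sorting plays here. We also use the quadratic score of Brier (1950) and the histograms with growing bins of Birgé (1987).

Section 2 sets out the model and treats deterministic payments. Section 3 contains the results for a coin and for a die. Section 4 drops risk aversion, and Section 5 concludes. Appendix A contains the longer proofs.

## 2. Eliciting Ranks without a Lottery

There is a finite set $\Omega$ of $N\ge2$ states. A collection of $n$ events generates at most $2^n$ states. The agent's belief $p$ can be any distribution on $\Omega$, and $P(A)$ denotes the probability it gives to $A$. We measure errors by the total variation distance $\|p-q\|\equiv\frac12\sum_\omega|p(\omega)-q(\omega)|$, which is the largest error in the probability of any event.

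The designer has a fair die with $r$ faces. It is independent of the state and is rolled after the agent reports. The case $r=1$ is *deterministic*, and $r=2$ is a coin. A *mechanism* is a finite set of messages. Each message carries a payment $f:\Omega\times\{1,\dots,r\}\to[0,1]$ and a conclusion for the designer, such as a ranking or an estimate $\hat p$.

A utility function $u$ on $[0,1]$ is *risk averse* if it is strictly increasing and concave. This includes risk neutrality. A message is *justified at* $p$ if it maximizes expected utility under $p$ for some risk-averse $u$. Our guarantees must hold for every justified message, but agents with different utilities need not send the same one.

In the rest of this section $r=1$. The basic obstacle is that the designer cannot distinguish an agent from a more risk-averse one who is more optimistic about the well-paid states.

**Lemma 1.** *Suppose a message with payment $f$ is justified at $p$. List the support of $p$ as $\omega_1,\dots,\omega_k$ in any order along which $f$ is nonincreasing, and let $w_1\ge\dots\ge w_k>0$. Then the message is justified at the belief proportional to $(w_ip(\omega_i))_i$.*

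*Proof.* Let $u$ justify the message and put $v_i=u(f(\omega_i))$. Let $\psi$ be continuous and piecewise linear, with slope $1/w_i$ at $v$, where $i$ is the largest index with $v_i>v$ (or $i=1$ if there is none). Then $\psi$ is strictly increasing and concave, and $1/w_i$ is a supergradient at $v_i$. For any other available payment $g$,
$$\sum_i w_ip(\omega_i)\big[\psi(u(g(\omega_i)))-\psi(v_i)\big]\le\sum_ip(\omega_i)\big[u(g(\omega_i))-v_i\big]\le0 .$$
So $\psi\circ u$ justifies the message at the new belief. □

A *comparison* is a pair of disjoint nonempty events, called its *sides*. Comparing two non-nested events $E$ and $E'$ amounts to the comparison with sides $E\setminus E'$ and $E'\setminus E$. A mechanism *settles* a list of comparisons if each message selects one side of each, and a message justified at $p$ always selects a side at least as likely as the other.

**Theorem 1.** *A list of comparisons can be settled by a deterministic mechanism if and only if any two of the sides appearing in it are equal or disjoint.*

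Sufficiency follows by having the agent rank the distinct sides, which are mutually exclusive (Bhattacharya and Roth, 2016, Lemma 1(i)). Appendix A.1 shows that nothing else can be done.

Formally, a rank-based scoring rule has prizes $0\le a_1<\dots<a_n$ and pays $a_j$ whenever the event ranked $j$-th from the bottom occurs. It is *proper* if, for every belief and every strictly increasing utility, every optimal ranking is correct. The following corollary is proved in Appendix A.2.

**Corollary 1.** *For distinct events $E_1,\dots,E_n\subseteq\Omega$, the following are equivalent.*

*(a) In some deterministic mechanism, every justified message yields a correct ranking.*

*(b) Whenever $E_i$ and $E_j$ are not nested, each other event either contains the symmetric difference $E_i\triangle E_j$ or is disjoint from it.*

*(c) Every rank-based scoring rule for these events is proper.*

For example, consider the events that a borrower repays, that she defaults, and that a second borrower repays. These violate (b). If the dependence between the borrowers is unknown, no deterministic mechanism can rank even these three events.

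## 3. Eliciting Probabilities with a Small Die

Section 3.1 turns a sequence of questions into a mechanism. Section 3.2 uses the agent's ranking in place of a lottery, and Section 3.3 proves the main result.

### 3.1. Incentivizing a Sequence of Questions

Call a pair consisting of a state and a face a *cell*. An *interview* is a finite tree of questions. Each question offers a finite nonempty list of sets of cells, and the agent names one of the sets. No set on offer may contain a cell of a set named earlier. Later questions may depend on earlier answers. A sequence of answers is *sincere at* $p$ if each set named has the smallest probability on its list.

**Scheme 1.** *Fix an interview and $\eta\in(0,1)$.*

- *The message is a complete sequence of answers.*
- *If the realized cell lies in the set named at step $t$, pay $1-\eta^{t-1}$. If it lies in none of the named sets, pay $1$.*

**Lemma 2.** *For every interview and $\delta>0$ there is an $\eta$ such that, for all $p$, every message of Scheme 1 justified at $p$ is sincere at some belief within $\delta$ of $p$.*

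*Proof.* Let $u$ be risk averse and put $\lambda_t=u(1)-u(1-\eta^{t-1})>0$. Concavity gives $\lambda_{t+1}\le\eta\lambda_t$. The agent minimizes $\sum_t\lambda_t\Pr(S_t)$, where $S_t$ is the set named at step $t$. If she names $S$ instead at step $t$ and continues arbitrarily, the terms from $t$ onward total at most $\lambda_t\Pr(S)+\lambda_{t+1}$. An optimal message therefore satisfies $\Pr(S_t)\le\Pr(S)+\eta$ for every $t$ and every $S$ on the list.

Suppose the claim fails along a sequence $\eta\to0$. Pass to a subsequence on which the message is constant and the beliefs converge. The message is sincere at the limit belief, a contradiction. □

We may thus assume sincere answers, at an arbitrarily small cost in accuracy. The only constraint is that each state has $r$ cells to spend. To *offer $b$ faces on $A$* is to offer a set consisting of $b$ unused cells of each state in $A$. This set has probability $bP(A)/r$. Two kinds of questions will recur.

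- A *ranking* of the states costs one face per state. We repeatedly ask for the least likely of the remaining states.
- A *ratio question* offers $b$ faces on $A$ against $a$ faces on $B$. It reveals which of $bP(A)$ and $aP(B)$ is smaller.

We combine answers along trees of nested partitions. Suppose each internal node $B$ is given estimated shares $\hat x_A$ for its children $A$, which are nonnegative and sum to one. Its *local error* is $e_B\equiv\sum_A|P(A)-P(B)\hat x_A|$. Let $\hat q_A$ be the product of the shares on the path from the root $B_0$ to $A$. Then
$$\sum_{\text{leaves }A}|P(A)-P(B_0)\hat q_A|\le\sum_Be_B. \tag{1}$$
Indeed, by the triangle inequality, replacing a node $B$ by its children increases the left side by at most $e_B$.

### 3.2. Using the Ranking as a Lottery

Suppose some states have already been sorted, so that their probabilities are $p_1\ge\dots\ge p_M$. We identify these states with their positions. Positions beyond $M$ are fictitious and have probability zero.

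For $2^k\le j<2^{k+1}$, define
$$d_j\equiv2^{2k+2}\le4j^2,\qquad R_j\equiv\{i\ge1: i\equiv2^{k+1}(2(j-2^k)+1)\bmod d_j\}.$$
The elements of $R_j$ are divisible by $2^{k+1}$ but not by $2^{k+2}$. Hence the progressions $R_1,R_2,\dots$ are pairwise disjoint and contain only even positions.

For an interval $I$ of positions and $\theta\in[0,1]$, let $R_j(I,\theta)$ contain the $t$-th element of $R_j\cap I$ exactly when $\lfloor t\theta\rfloor>\lfloor(t-1)\theta\rfloor$. Among the first $\ell$ positions of $I$, the number selected is within $2$ of $\theta\ell/d_j$. On $I$, the sequence $(p_i)$ is a nonnegative combination of indicators of initial segments, with total weight $p_{\min I}$. Therefore
$$\Big|P(R_j(I,\theta))-\frac{\theta}{d_j}P(I)\Big|\le2p_{\min I}. \tag{2}$$
In this sense $R_j(I,\theta)$ behaves like the intersection of $I$ with an independent event of known probability.

**Scheme 2.** *Let $I_j\equiv[j^6,(j+1)^6)$ and $T_j\equiv[j^6,\infty)$, and let $I_J$ be the block containing $M$.*

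- *For each $j<J$, ask for the least likely of the sets*
$$S_j(h)\equiv R_j(I_j,(1-h)^2)\cup R_j(T_{j+1},h^2),\qquad h\in[0,1],$$
*each offered with one face. Only finitely many sets of actual states arise. Let $h_j$ be a value of $h$ that generates the set named.*
- *Give $I_j$ the share $h_j$ of $T_j$, and give $T_{j+1}$ the rest. Give $I_J$ all of $T_J$.*
- *Divide each block equally among its positions, and move any mass on fictitious positions to position 1. Call the result $\hat q$.*

**Lemma 3.** *Scheme 2 spends at most one face at each even position and none at odd positions. If the answers are sincere, then*
$$\sum_{i\le M}|p_i-P(T_1)\hat q_i|\le225\,p_1^{1/6}.$$

*Proof.* The first claim holds because the $R_j$ are disjoint and even. Write $\pi_j=p_{j^6}$, $m_j=P(I_j)$ and $F_j=P(T_j)$. By (2), $d_jP(S_j(h))$ is within $4d_j\pi_j$ of
$$m_j(1-h)^2+(F_j-m_j)h^2 .$$
If $F_j>0$, this expression equals $F_j(h-m_j/F_j)^2$ plus a term independent of $h$. Sincerity then gives $F_j(h_j-m_j/F_j)^2\le8d_j\pi_j\le32j^2\pi_j$. Since $F_j\le1$, the local error at $T_j$ is
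$$2|m_j-F_jh_j|\le12j\sqrt{\pi_j}.$$
This bound is trivial if $F_j=0$ or $j=J$.

Let $\ell_j=|I_j|$ and $\ell_0=0$. The local error at $I_j$ is at most $\ell_j(\pi_j-\pi_{j+1})$. Since $\ell_j-\ell_{j-1}\le63j^4$, summation by parts bounds the total of these errors by $63\sum_jj^4\pi_j$.

Sorting gives $\pi_j\le\min\{p_1,j^{-6}\}$, so $j^4\pi_j\le j\sqrt{\pi_j}$. We may assume $p_1>0$. With $x=p_1^{-1/6}\ge1$, inequality (1) bounds the error by
$$75\sum_jj\min\{x^{-3},j^{-3}\}\le75\Big(\frac1x+\frac2x\Big)=225\,p_1^{1/6}.$$
Moving mass off the fictitious positions cannot increase this error. □

The bound does not depend on the length of the list, and this already shows the value of a coin. Say that a ranking has a *$c$-reversal* if it puts an event of probability at most $c$ above an event of probability at least $1-c$.

**Theorem 2.** *(i) Let $n\ge6$ be even, and consider $n$ events for which all $2^n$ patterns of occurrence are states. In every deterministic mechanism that ranks them, some justified message has a $(2/n)$-reversal. Conversely, for any $n$ events and any $c<1/n$, some deterministic mechanism has no justified message with a $c$-reversal.*

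*(ii) There is an absolute constant $c>0$ such that, for any finite collection of events, some mechanism using one fair coin has no justified message with a $c$-reversal.*

*(iii) For every $\Omega$ and $\delta>0$, some mechanism using one fair coin guarantees $\|\hat p-p\|\le113(\max_\omega p(\omega))^{1/6}+\delta$ for every $p$ and every justified message.*

*Proof.* (i) Let $n=2m$. Choose states $\omega_1,\dots,\omega_m$ such that, among them, $E_i$ occurs only at $\omega_i$ and $E_{m+i}$ occurs everywhere except at $\omega_i$. Take a message justified at the uniform belief on these states, and let $\omega_i$ be best paid among them. Then $P(E_i)=1/m$ and $P(E_{m+i})=1-1/m$. Multiplying the weight of $\omega_i$ by $(m-1)^2$ interchanges these probabilities, and the message remains justified by Lemma 1. It has a $(2/n)$-reversal at one of the two beliefs.

For the converse, build the ranking from the bottom. At each step offer the unranked events, with all previously named states removed. Suppose sincere answers put $E_i$ below $E_j$. Then $E_i$ is covered by at most $n-1$ named sets, each of probability at most $P(E_j)$. Thus $P(E_i)\le(n-1)P(E_j)$. Apply Lemma 2 with $\delta<1/n-c$.

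(iii) Spend one face ranking all the states and the other on Scheme 2. Apply Lemmas 2 and 3.

(ii) Let $g=450^6$. To the interview in (iii), add a question that offers position 1 against $Y=\{g+1,2g+1,\dots\}$. These positions are odd, so each still has a face to spend. Since the list is sorted,
$$P(Y)\le1/g\le p_1+P(Y).$$
If position 1 is named, then $p_1\le1/g$, and Lemma 3 gives an estimate within $1/4$ of $p$. If $Y$ is named, then $p_1\ge1/(2g)$, and we take the point mass at position 1 as the estimate. In both cases every event of probability below $1/(2g)$ has estimated probability below $1/2$, and its complement has estimated probability above $1/2$. Rank the events by the estimate, and apply Lemma 2 with $\delta<c\equiv1/(4g)$. □

Part (iii) also has no deterministic counterpart. By Lemma 1, a message justified at the uniform belief on $k^2$ states is justified at beliefs arbitrarily close to uniform on $k$ of them. No state has probability above $1/k$ under any of these beliefs, yet the worst-case error is at least $(1-1/k)/2$.

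### 3.3. Eliciting the Joint Distribution

Scheme 2 handles all but the few most likely states. For those we use ratio questions. Let $L\ge2$ be a power of two and put $K\equiv L^4$. The next lemma is proved in Appendix A.3.

**Lemma 4.** *Let an event $B$ be partitioned into at most $L$ parts. There is an interview that spends at most $60K$ faces at each state of $B$, spends none elsewhere, and returns shares with local error at most $10P(B)/K$ when the answers are sincere.*

**Scheme 3.** *Suppose $r\ge1441K$.*

- *Spend one face ranking all the states. Call those in positions $K^6$ and beyond the tail.*
- *Apply Scheme 2 to the tail, if it is nonempty.*
- *The tail and the individual states outside it form at most $K^6=L^{24}$ events. Make them the leaves of a tree with depth at most $24$ and at most $L$ children per node. Apply Lemma 4 at every internal node.*
- *Multiply the shares to obtain $\hat p$, and pay according to Scheme 1.*

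Let $e(N,r)$ be the infimum, over mechanisms with $N$ states and an $r$-sided die, of the supremum of $\|\hat p-p\|$ over all beliefs and justified messages.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $N\ge2$ and $r\ge1$,*
$$\frac1{2(r+1)}\le e(N,r)\le\frac Cr .$$

*Proof.* Scheme 3 spends at most $2+24\cdot60K\le1441K$ faces at each state. Suppose the answers are sincere. Every state in the tail has probability at most $K^{-6}$, so by Lemma 3 the local error of dividing the tail among its states is at most $225/K$. Nodes of the tree at a given depth are disjoint, so their local errors total at most $10/K$. By (1),
$$\|\hat p-p\|\le\frac12\cdot\frac{225+240}{K}.$$
By Lemma 2, $e(N,r)\le233/K$.

If $r\ge16\cdot1441$, choose the largest admissible $L$, so that $K>r/(16\cdot1441)$. For smaller $r$, use $e(N,r)\le1$. This proves the upper bound with $C=6\cdot10^6$.

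For the lower bound, fix a mechanism and let $z_0<\dots<z_k$ be its possible payments. Consider two beliefs supported on the same two states, which give the first state probabilities $x,x'\in(0,1/(r+1))$. Take a piecewise linear $u$ with $u(z_t)-u(z_{t-1})=\eta^t$. For small $\eta$ it is risk averse, and at either belief its optimal messages are those that lexicographically maximize
$$\big(\Pr(f\ge z_1),\dots,\Pr(f\ge z_k)\big).$$
Between two messages, each coordinate differs by $(xa+(1-x)b)/r$ for integers $a,b\in[-r,r]$ that do not depend on $x$. Since $xr<1-x$, this difference has the sign of $b$ if $b\neq0$, and the sign of $a$ otherwise. The same message is therefore justified at both beliefs, and its error at one of them is at least $|x-x'|/2$. Let $x\to0$ and $x'\to1/(r+1)$. □

In particular, a die with $O(1/\epsilon)$ faces elicits the probabilities of any number of events, and of all their unions and intersections, to within $\epsilon$. The same die elicits a distribution on a compact subset of Euclidean space to within $\epsilon$ in the Prokhorov metric, in any dimension. It suffices to take as states the cells of a finite measurable partition of diameter at most $\epsilon$, as in Proposition 3 of Bhattacharya and Roth (2016).

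## 4. Arbitrary Risk Preferences

Without concavity, an agent might misrank the states in order to do better on a later question. We can remove that temptation by making every payment nonincreasing along her reported ranking. The die then grows, but slowly.

**Scheme 4.** *Fix $\epsilon\in(0,1/2]$.*

- *The agent ranks the states from most to least likely. One face of the die pays prizes that strictly decrease with the position of the realized state.*
- *Cut the positions into $J$ blocks, starting at $t_1=1$ and $t_{j+1}=t_j+\lceil\epsilon t_j/2\rceil$. Make the blocks, in order, the leaves of a binary tree of depth $D=\lceil\log_2J\rceil$, adding empty blocks at the end. Let $H=\lceil2D/\epsilon\rceil$.*
- *Give each internal node $v$ two prizes $\bar a_v>\underline a_v$, with $\underline a_v\ge\bar a_{v'}$ whenever $v'$ follows $v$ at the same depth.*
- *For each depth and each $k\in\{1,\dots,H-1\}$, reserve $k$ left faces and $H-k$ right faces. For each node $v$ at that depth, the agent answers "left" or "right."*
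- *On a left face, states in the right child of $v$ receive $\underline a_v$. Those in the left child receive $\bar a_v$ if she answered "left," and $\underline a_v$ otherwise.*
- *On a right face, states in the left child receive $\bar a_v$. Those in the right child receive $\bar a_v$ if she answered "right," and $\underline a_v$ otherwise.*

**Proposition 1.** *If $N\le2^n$, Scheme 4 uses $O(\epsilon^{-2}\log^3(n/\epsilon))$ faces. For every belief and every strictly increasing utility, each optimal message ranks the states correctly and yields an estimate within $\epsilon$ of $p$.*

*Proof.* Since $t_{j+1}\ge(1+\epsilon/2)t_j$, we have $J=O(n/\epsilon)$. The scheme uses at most $1+DH^2$ faces, which gives the first claim.

Whatever the answers, the payment on every face is nonincreasing in position, and on one face it is strictly decreasing. Every optimal message therefore ranks the states correctly.

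Given the ranking, different answers affect disjoint sets of cells. The answer for $(v,k)$ raises $\underline a_v$ to $\bar a_v$ with probability $kP(\text{left child})/r$ or $(H-k)P(\text{right child})/r$, and the agent picks the larger. If $P(v)>0$, this reveals on which side of $1-k/H$ the left child's share lies. The answers thus determine that share to within $1/H$. (An empty child receives share zero.) By (1), we obtain the block probabilities to within $D/H\le\epsilon/2$ in total variation.

Finally, divide each block equally among its states. A sorted belief is a mixture of uniform distributions on initial segments $\{1,\dots,i\}$. Flattening the blocks changes such a distribution only if $i$ lies in some block $j$ and is not its last position. In that case it moves mass at most $(i-t_j+1)/i\le\epsilon/2$. Flattening therefore adds at most $\epsilon/2$ to the error. □

## 5. Conclusion

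When beliefs are unrestricted, some randomization is needed to stop a risk-averse respondent from hedging, except in the special cases where rank-based scoring rules already work. The amount needed depends on the accuracy sought and not on the number of events. A sorted list of states supplies the rest, so rankings are useful as a source of incentives as well as a simple language for reports.

Two questions remain open. We do not know whether a die of fixed size suffices for all increasing utilities, where Proposition 1 gives only a polylogarithmic bound. We also do not know how far the length of the interview and the disparity of the stakes in Theorem 3 can be reduced. Use in the field would require progress on the second question.

## A. Omitted Proofs

### A.1. Proof of Necessity in Theorem 1

*Proof.* Suppose a deterministic mechanism settles $(A_1,B_1)$ and $(A_2,B_2)$, where $A_1$ and $A_2$ intersect but differ. After relabeling, $A_1\setminus A_2\neq\varnothing$. Give each state the sign vector
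$$s(\omega)=\big(\mathbb 1_{A_1}(\omega)-\mathbb 1_{B_1}(\omega),\ \mathbb 1_{A_2}(\omega)-\mathbb 1_{B_2}(\omega)\big).$$
Some state $x$ has $s(x)=(1,1)$. Each message selects a closed quadrant $Q$ of the plane. If the message is justified at $p$, then the *total* $\sum_\omega p(\omega)s(\omega)$ lies in $Q$. We describe beliefs by unnormalized weights and consider only states in their support. We use two facts.

*Fact 1.* Order the states by nonincreasing payment, breaking ties arbitrarily. Then every partial sum of the vectors $p(\omega)s(\omega)$ lies in $Q$. To see this, apply Lemma 1 with weight one on an initial segment and a weight tending to zero on the rest. In particular, every best-paid state has $s(\omega)\in Q$. If the total is zero, every worst-paid state has $-s(\omega)\in Q$.

*Fact 2.* Fix a risk-averse $u$ whose values at the finitely many possible payments are linearly independent over the rationals. A small perturbation of a strictly concave, increasing function will do. Below, "optimal" refers to this $u$. At a rational belief, all optimal messages induce the same distribution of payments. By finiteness, a message optimal at a belief sufficiently close to $p$ is also optimal at $p$. Hence, if the total at $p$ is zero and the sign vectors of the support span the plane, each of the four quadrants is selected by some message optimal at $p$.

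*Case A: some state has sign $(1,-1)$ or $(-1,1)$.* Interchanging the comparisons if necessary, take $y$ with $s(y)=(1,-1)$. Take $z\in B_1$. Interchanging $A_2$ with $B_2$, and $x$ with $y$, if necessary, we may assume that $s(z)$ is $(-1,1)$ or $(-1,0)$.

If $s(z)=(-1,1)$, put weights $(1,2,2)$ on $(x,y,z)$. The total is $(1,1)$, so a justified message selects $(+,+)$. But the partial sum ending at the earlier of $y$ and $z$ has a negative coordinate. This contradicts Fact 1.

If $s(z)=(-1,0)$, use weights $(1,1,2)$, so that the total is zero. By Fact 1, an optimal message selecting $(+,+)$ has best-paid set $\{x\}$, while one selecting $(-,+)$ has best-paid set $\{z\}$. These sets have different probabilities, contradicting Fact 2.

*Case B: no state has sign $(1,-1)$ or $(-1,1)$.* Then a state $y\in A_1\setminus A_2$ has $s(y)=(1,0)$.

If some $z$ has $s(z)=(-1,-1)$, put weights $(2,2,3)$ on $(x,y,z)$. The total is $(1,-1)$, so a justified message selects $(+,-)$. If $x$ precedes $z$, the partial sum ending at $x$ has a positive second coordinate. Otherwise the partial sum ending at $z$ has a negative first coordinate. Both contradict Fact 1.

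In the remaining case there are $z\in B_1$ and $v\in B_2$ with $s(z)=(-1,0)$ and $s(v)=(0,-1)$. Let $p$ put weights $(1,1,2,1)$ on $(x,y,z,v)$, so that the total is zero. An optimal message selecting $(+,-)$ has worst-paid set $\{z\}$. By Fact 2, the worst-paid set of every optimal message therefore has weight $2$. For $(+,+)$ this set is contained in $\{z,v\}$, so it equals $\{z\}$. For $(-,+)$ it is contained in $\{y,v\}$, so it equals $\{y,v\}$.

Now obtain $p'$ by lowering the weight of $v$ by a small rational amount. The total at $p'$ has first coordinate zero and second coordinate positive. Perturbing the weight of $z$ in both directions shows that a message selecting $(+,+)$ and a message selecting $(-,+)$ are both optimal at $p'$. Both are also optimal at $p$, so their worst-paid sets are $\{z\}$ and $\{y,v\}$. These have different probabilities under $p'$, contradicting Fact 2. □

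### A.2. Proof of Corollary 1

*Proof.* Taking small prizes shows that (c) implies (a).

Assume (a). By Theorem 1, the differences $E_i\setminus E_j$ of non-nested pairs are pairwise equal or disjoint. Fix such a pair, put $X=E_i\setminus E_j$ and $Y=E_j\setminus E_i$, and let $k\ne i,j$.

Suppose $E_k$ meets $X$ without containing it. Then $E_k\setminus E_j$ and $E_i\setminus E_k$ both meet $X$ and differ from it. The pairs defining them must therefore be nested, which gives $E_j\subseteq E_k\subseteq E_i$, a contradiction. So $E_k$ contains $X$ or misses it, and likewise for $Y$.

Suppose $E_k$ contains $X$ and misses $Y$. Then $E_k$ and $E_j$ are not nested, and their two differences contain $X$ and $Y$ respectively. They therefore equal $X$ and $Y$, so $E_k=E_i$, a contradiction. The opposite case is symmetric. This proves (b).

Assume (b), and suppose that $P(E_i)>P(E_j)$ but a ranking gives $E_i$ and $E_j$ the prizes $a<a'$. Exchanging the two events affects payments only on $X\cup Y$. If they are nested, the exchange raises the payment on $X$, which has positive probability, and $Y$ is empty. Otherwise the remaining events contribute a constant $b$ on $X\cup Y$, and the exchange gains
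$$(P(X)-P(Y))\,\big(u(b+a')-u(b+a)\big)>0 .$$
This proves (c). □

### A.3. Proof of Lemma 4

*Proof.* We first describe one *round*, assuming sincere answers and $P(B)>0$. For each part $A$ let $\rho=P(B)/P(A)\in[1,\infty]$. Offering $b$ faces on $A$ against $a$ faces on $B$ compares $\rho$ with $b/a$.

First compare $\rho$ with $L^2+1$. If the answer is that $\rho\ge L^2+1$, call $A$ *light*. Otherwise bisect the interval $[\rho^-,\rho^+]$, starting from $[1,L^2+1]$, until its width $w$ is at most $\rho^+/K$. The width is always a power of two. We count faces as if both options of every question were spent.

While $w\ge2$, the midpoint is an integer and we take $a=1$. Including the first comparison, there are at most $1+2\log_2L\le2L$ such questions, each with $b\le2L^2$. They cost at most $4L^3\le2K$ faces on $A$ and $2L$ on $B$.

Once $w\le1$, we take $a=2/w$ and let $b$ be $a$ times the midpoint, which makes $b$ an integer. A question is asked only if $w>\rho^+/K$, so $a<2K/\rho$. The values of $a$ double, so they sum to less than $4K/\rho$. Also $b\le a(\rho+1)\le2a\rho$, so the values of $b$ sum to less than $8K$.

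The numbers $1/\rho$ sum to one over the parts. The whole round therefore costs each state of $B$ at most
$$10K+2L^2+4K\le15K$$
faces.

Give each part that is not light the share $1/\rho^+$. This lies between $1-1/K$ times its true share and its true share. Give the remainder to the union $B'$ of the light parts, or to any part if none is light. The local error is at most $2P(B)/K$, and $P(B')\le P(B)/L$.

If a question would exceed the allowance of $15K$ faces, or the shares would sum to more than one, we abandon the round and all later ones and assign arbitrary shares. Under sincere answers this can happen only if the event being divided has probability zero. Its local error is then zero anyway.

Now repeat the round on $B'$, partitioned into the light parts, and continue for at most four rounds in all. Whatever remains undivided has probability at most $P(B)/L^4=P(B)/K$. Divide it arbitrarily, with local error at most $2P(B)/K$. At most $60K$ faces are spent at each state, and by (1) the combined shares have local error at most $10P(B)/K$. □
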